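# Cooperative Multi-Agent Constrained POMDPs: A Corrected Strong Duality Theorem with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the strong duality theorem of Khan and Subramanian (arXiv:2307.16536, Theorem 1) for discounted, decentralized, constrained POMDPs. The theorem cannot be proved as stated, because it is false: agents who randomize independently can face a positive duality gap, and the saddle-point claim can fail when the strictly feasible policy has infinite cost. We prove all its conclusions, in the same general model, after two corrections. The agents share one initial random draw with at most $K+1$ outcomes, where $K$ is the number of constraints, and Slater's condition is met at finite cost. Examples show that neither correction can be dropped and that $K+1$ cannot be lowered. A single quadratic-penalty inequality yields strong duality, an optimal policy and a Lagrange multiplier. No minimax theorem, separation theorem or weak convergence of measures is used.

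## I. Introduction

In a constrained Markov decision process, a controller minimizes one expected cost while keeping several others below given thresholds. Lagrangian duality replaces the thresholds by prices. It works because a single controller can randomize between any two policies, which makes the set of attainable cost vectors convex [4].

A team is different. To randomize between two joint plans, its members must agree on which plan was drawn. Khan and Subramanian [1] formulate a cooperative multi-agent constrained POMDP (MA-C-POMDP) in which the agents have no common randomness, and their main theorem asserts strong duality for it. This assertion is false in general. We give a short proof of the parts that are true and of a corrected form of the rest.

### A. Related Work

For one agent, the convex-analytic theory is presented in [4]. Bounds on the number of policies that must be mixed are given by Feinberg and Shwartz [5] for constrained MDPs, and by Main and Randour [6] for multi-objective problems.

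For teams, the argument in [1] and its companion [2] passes to probability measures on the policy space. It uses Prokhorov's theorem, semi-continuity of integrals under weak convergence, and a minimax theorem extended to infinite values. The saddle point is then obtained by an appeal to multiplier theory.

Duality gaps under independent randomization were exhibited by Alatur, Ramponi, He and Krause [7, Proposition 3] and by Chen, Zhou and Huang [8]. Our first example is a variation on the two-agent matrix example in [7]. Khan and Subramanian themselves later noted that duality generally requires joint randomization, and established compactness and convexity properties of joint mixtures [3]. We therefore claim priority neither for the failure nor for its remedy. The paper [3] refers elsewhere for duality theorems; our comparison of proofs is with the arguments printed in [1]–[3].

Our tools are classical. Deriving multipliers from a quadratic penalty is the method of McShane [9]; see [10] for convex programs and [11] for a recent account. The factorization of path probabilities goes back to Kuhn [12] and underlies the sequence form [13]. Fatou's lemma is used as in [1, Lemma 3], and the support reduction is Carathéodory's argument.

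### B. Contributions

- Theorem 1 is the corrected theorem, and its proof is our main contribution. It needs a diagonal subsequence, Fatou's lemma for series, one linear dependence and one derivative.
- Corollary 1.1 says when the statement of [1] holds without common randomness. This includes the single-agent case.
- Propositions 1 and 2 disprove the original statement and show that the corrections are needed, including all $K+1$ outcomes of the shared draw.

### C. Organization

Section II describes the model. Section III proves the theorem, Section IV gives the counterexamples, and Section V concludes. Appendix A contains a lemma used only for the corollary. Appendix B states the textbook facts we use.

### D. Notation

- $\mathbb N=\{1,2,\dots\}$, $[N]=\{1,\dots,N\}$, and $x_{1:t}=(x_1,\dots,x_t)$.
- Vector inequalities and the positive part $y^+$ are taken coordinate by coordinate. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector.
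- $\delta_u$ is the unit mass at $u$.
- We set $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

## II. Model

Items 1–4 are the model of [1]. Item 5 adds the shared draw.

**1) States, Observations and Actions.** There are $N$ agents. The state $S_t$ lies in a measurable space $\mathcal S$. The joint observation $O_t$ lies in a countable set $\prod_{n=0}^N\mathcal O^{(n)}$, and agent $n$ sees its components $O_t^{(0)}$ and $O_t^{(n)}$. The joint action $A_t$ lies in a finite non-empty set $\mathcal A=\prod_{n=1}^N\mathcal A^{(n)}$.

**2) Initial Distribution and Transition Law.** The pair $(S_1,O_1)$ has law $P_1$. Given the past, $(S_{t+1},O_{t+1})$ is drawn from a probability kernel $P(\cdot\mid S_t,A_t)$.

**3) Immediate Costs.** The objective cost $c:\mathcal S\times\mathcal A\to\mathbb R$ and the constraint cost $d:\mathcal S\times\mathcal A\to\mathbb R^K$ are measurable.

**Assumption 1.** *There are finite constants with $c\ge\underline c$ and $\underline d\le d\le\overline d$.*

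This is the hypothesis of [1, Theorem 1]. No upper bound on $c$ is assumed.

**4) Policy Profiles.** The history of agent $n$ at time $t$, with its common and private parts together, is
$$h_t^{(n)}=\big(o^{(0)}_{1:t},\,o^{(n)}_{1:t},\,a^{(n)}_{1:t-1}\big).$$
A policy $u^{(n)}$ assigns a distribution $u^{(n)}(\cdot\mid h)$ on $\mathcal A^{(n)}$ to each such history $h$. Under a profile $u=(u^{(1)},\dots,u^{(N)})$, the agents draw their actions independently given their histories. The set of profiles is $\mathcal U$. For a discount factor $\alpha\in(0,1)$, put
$$C(u)=\mathbb E^u\sum_{t\ge1}\alpha^{t-1}c(S_t,A_t),\qquad D(u)=\mathbb E^u\sum_{t\ge1}\alpha^{t-1}d(S_t,A_t).$$
Then $D$ is bounded, and $\underline c/(1-\alpha)\le C\le\infty$.

**5) Joint Mixtures.** A *mixture* is a finitely supported distribution $\mu=\sum_j\theta_j\delta_{u_j}$ on $\mathcal U$. Before time 1, an index $j$ is drawn with probability $\theta_j$, independently of the system, and shown to all agents. They then follow $u_j$. Thus
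$$C(\mu)=\sum_j\theta_jC(u_j),\qquad D(\mu)=\sum_j\theta_jD(u_j).$$
Let $\mathcal U_r$ be the set of mixtures with at most $r$ atoms, and let $\mathcal U_{\rm joint}=\bigcup_r\mathcal U_r$. We identify $\mathcal U_1$ with $\mathcal U$.

**6) Optimization Problem.** Fix thresholds $\breve D\in\mathbb R^K$ and write $G=D-\breve D$. A mixture $\mu$ is *feasible* if $G(\mu)\le0$. The optimal value over a class $\mathcal X$ is
$$\underline C(\mathcal X)=\inf\{C(\mu):\mu\in\mathcal X,\ G(\mu)\le0\}.$$
An element of $\mathcal X$ is *optimal in $\mathcal X$* if it is feasible and attains this value. If the value is $\infty$, every element is called optimal. (In [1] this convention is stated only for an empty feasible set. Part (b) of the theorem there also needs it when all feasible profiles have infinite cost.)

**Assumption 2 (Slater's Condition at Finite Cost).** *There are $\bar\mu\in\mathcal U_{\rm joint}$ and $\zeta>0$ with $G(\bar\mu)\le-\zeta\mathbf 1$ and $C(\bar\mu)<\infty$.*

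The Slater condition of [1] asks for a profile $\bar u\in\mathcal U$ with $G(\bar u)\le-\zeta\mathbf 1$. It implies Assumption 2 whenever $C(\bar u)<\infty$, and in particular whenever $c$ is bounded.

## III. Characterization of Strong Duality

For $\lambda\in\mathcal Y=[0,\infty)^K$, define the Lagrangian, the dual function and the dual value by
$$L(\mu,\lambda)=C(\mu)+\langle\lambda,G(\mu)\rangle,\qquad q(\lambda)=\inf_{u\in\mathcal U}L(u,\lambda),\qquad q^\star=\sup_{\lambda\in\mathcal Y}q(\lambda).$$
Since $L(\mu,\lambda)$ is an average of values $L(u_j,\lambda)$, we also have
$$q(\lambda)=\inf_{\mu\in\mathcal U_{\rm joint}}L(\mu,\lambda).\tag{1}$$
So the shared draw leaves the dual problem of [1] unchanged.

Theorem 1 of [1] asserts the four parts below with $\mathcal U$ in place of $\mathcal U_{\rm joint}$, and with its own Slater condition in part (d).

**Theorem 1 (Strong Duality with a Shared Draw).** *Let Assumption 1 hold, and let $\mathcal X$ be $\mathcal U_{\rm joint}$ or any $\mathcal U_r$, including $\mathcal U_1=\mathcal U$.*

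*(a) $\underline C(\mathcal X)=\inf_{\mu\in\mathcal X}\sup_{\lambda\in\mathcal Y}L(\mu,\lambda)$.*

*(b) An element $\mu\in\mathcal X$ is optimal in $\mathcal X$ exactly when $\sup_{\lambda\in\mathcal Y}L(\mu,\lambda)=\underline C(\mathcal X)$.*

*(c) The class $\mathcal X$ has an optimal element. For $\mathcal U_{\rm joint}$, one can be chosen with at most $K+1$ atoms, and*
$$\underline C(\mathcal U_{\rm joint})=\inf_{\mu\in\mathcal U_{\rm joint}}\sup_{\lambda\in\mathcal Y}L(\mu,\lambda)=\sup_{\lambda\in\mathcal Y}\inf_{\mu\in\mathcal U_{\rm joint}}L(\mu,\lambda)=q^\star.$$

*(d) Under Assumption 2, there is $\lambda^\star\in\mathcal Y$ such that every $\mu^\star$ optimal in $\mathcal U_{\rm joint}$ satisfies $\langle\lambda^\star,G(\mu^\star)\rangle=0$ and*
$$L(\mu^\star,\lambda)\le L(\mu^\star,\lambda^\star)=q^\star\le L(\mu,\lambda^\star)\quad\text{for all }\mu\in\mathcal U_{\rm joint},\ \lambda\in\mathcal Y.\tag{2}$$

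*Proof.* We use Lemmas 2 and 3, which are proved directly afterwards.

**(a), (b)** If $\mu$ is feasible, then $\sup_\lambda L(\mu,\lambda)=C(\mu)$, attained at $\lambda=0$. Otherwise some $G_k(\mu)$ is positive, and letting $\lambda_k\to\infty$ shows that the supremum is $\infty$. Both parts follow.

**(c)** If $\underline C(\mathcal U_r)<\infty$, Lemma 2 applied to a feasible minimizing sequence gives an optimal element of $\mathcal U_r$. Otherwise every element is optimal.

Now consider $\mathcal U_{\rm joint}$. By (1), every feasible $\mu$ satisfies $q(\lambda)\le L(\mu,\lambda)\le C(\mu)$. Hence $q^\star\le\underline C(\mathcal U_{\rm joint})$, which settles the case $q^\star=\infty$. Assume $q^\star<\infty$. Then $q(0)<\infty$, so some profile has finite cost.

For $m\in\mathbb N$, define the penalized cost
$$F_m(\mu)=C(\mu)+\frac m2\,\|G(\mu)^+\|^2 .$$
Its infimum over $\mathcal U_{\rm joint}$ is finite. By Lemma 3, a minimizing sequence can be taken in $\mathcal U_{K+1}$. By Lemma 2, the infimum is then attained at some $\mu_m\in\mathcal U_{K+1}$. Put
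$$\lambda_m=m\,G(\mu_m)^+\in\mathcal Y .$$

Let $u\in\mathcal U$ have finite cost. The function $\theta\mapsto F_m\big((1-\theta)\mu_m+\theta\delta_u\big)$ on $[0,1]$ is smallest at $0$, so its right derivative there is non-negative. The gradient of $y\mapsto\frac12\|y^+\|^2$ is $y^+$, so this says
$$C(u)-C(\mu_m)+\langle\lambda_m,\,G(u)-G(\mu_m)\rangle\ge0 .$$
That is, $L(\mu_m,\lambda_m)\le L(u,\lambda_m)$. The same holds trivially when $C(u)=\infty$. Taking the infimum over $u$ gives the key inequality
$$C(\mu_m)+m\,\|G(\mu_m)^+\|^2=L(\mu_m,\lambda_m)\le q(\lambda_m)\le q^\star.\tag{3}$$

Since $C$ is bounded below, (3) forces $G(\mu_m)^+\to0$. Lemma 2 gives a subsequence and a mixture $\hat\mu\in\mathcal U_{K+1}$ with $G(\hat\mu)=\lim G(\mu_m)\le0$ and
$$q^\star\le\underline C(\mathcal U_{\rm joint})\le C(\hat\mu)\le\liminf C(\mu_m)\le\limsup C(\mu_m)\le q^\star.$$
Equality therefore holds throughout. Together with (a) and (1), this proves (c). It also shows that $C(\mu_m)\to q^\star$ along the subsequence.

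**(d)** Here $q^\star\le C(\bar\mu)<\infty$, so the construction above applies. By (1) and (3),
$$C(\mu_m)\le L(\mu,\lambda_m)\quad\text{for all }\mu\in\mathcal U_{\rm joint}.\tag{4}$$
Taking $\mu=\bar\mu$ gives
$$\zeta\|\lambda_m\|_1\le C(\bar\mu)-C(\mu_m)\le C(\bar\mu)-\frac{\underline c}{1-\alpha}.$$
Hence $\lambda_m$ converges to some $\lambda^\star\in\mathcal Y$ along a further subsequence. In the limit, (4) becomes $q^\star\le L(\mu,\lambda^\star)$ for all $\mu$.

An optimal $\mu^\star$ is feasible with cost $q^\star$, so $L(\mu^\star,\lambda)\le q^\star$ for all $\lambda\in\mathcal Y$. The last two inequalities give (2). Finally, $\langle\lambda^\star,G(\mu^\star)\rangle=L(\mu^\star,\lambda^\star)-C(\mu^\star)=0$. ∎

**Lemma 2 (Limits of Mixtures).** *Let Assumption 1 hold and fix $r\in\mathbb N$. For every sequence $(\mu_i)$ in $\mathcal U_r$ there is $\mu\in\mathcal U_r$ such that, along a subsequence,*
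$$D(\mu_i)\to D(\mu)\qquad\text{and}\qquad C(\mu)\le\liminf C(\mu_i).$$

*Proof.* Call $z=(o_{1:t},a_{1:t})$, for any $t\in\mathbb N$, a *path*. There are countably many paths. For a profile $u$ and a mixture $\mu=\sum_j\theta_j\delta_{u_j}$, put
$$\pi_u(z)=\prod_{n=1}^N\prod_{\tau=1}^t u^{(n)}\big(a^{(n)}_\tau\mid h^{(n)}_\tau\big),\qquad\pi_\mu(z)=\sum_j\theta_j\pi_{u_j}(z).$$
For measurable $f\ge0$ on $\mathcal S\times\mathcal A$, put
$$w_f(z)=\alpha^{t-1}\int f(s_t,a_t)\,P_1(ds_1,o_1)\prod_{\tau=2}^tP(ds_\tau,o_\tau\mid s_{\tau-1},a_{\tau-1})\in[0,\infty].$$
This weight does not depend on the policy. Along a fixed path, the action probabilities do not involve the states, so they factor out of the integral over states. Summing over paths gives
$$J_f(\mu):=\sum_j\theta_j\,\mathbb E^{u_j}\sum_{t\ge1}\alpha^{t-1}f(S_t,A_t)=\sum_zw_f(z)\,\pi_\mu(z).\tag{5}$$

A member of $\mathcal U_r$ is described by countably many numbers in $[0,1]$: its $r$ weights, some possibly zero, and the action probabilities of its $r$ profiles. Pass to a diagonal subsequence along which all these numbers converge. Each normalization condition is a finite sum, so the limits describe some $\mu\in\mathcal U_r$.

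Each $\pi_{\mu_i}(z)$ is a fixed polynomial in finitely many of these numbers, so it converges to $\pi_\mu(z)$. Hence
$$w_f(z)\pi_\mu(z)\le\liminf_i w_f(z)\pi_{\mu_i}(z).$$
This includes the case $w_f(z)=\infty$: either $\pi_\mu(z)=0$, or the terms on the right are eventually infinite. Fatou's lemma and (5) now give $J_f(\mu)\le\liminf J_f(\mu_i)$.

The choice $f=c-\underline c$ proves the claim about $C$. The choices $f=d_k-\underline d_k$ and $f=\overline d_k-d_k$ give $\limsup D_k(\mu_i)\le D_k(\mu)\le\liminf D_k(\mu_i)$ for each $k$. ∎

**Lemma 3 (Reduction to $K+1$ Atoms).** *Under Assumption 1, for every $\mu\in\mathcal U_{\rm joint}$ there is $\mu'\in\mathcal U_{K+1}$ with $D(\mu')=D(\mu)$ and $C(\mu')\le C(\mu)$.*

*Proof.* Suppose $\mu=\sum_{j=1}^r\theta_j\delta_{u_j}$ with all $\theta_j>0$ and $r>K+1$. The vectors $(1,D(u_j))\in\mathbb R^{K+1}$ are linearly dependent. So there is $\beta\ne0$ with
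$$\sum_j\beta_j=0,\qquad\sum_j\beta_jD(u_j)=0.$$
If $C(\mu)<\infty$, choose the sign of $\beta$ so that $\sum_j\beta_jC(u_j)\le0$. If $C(\mu)=\infty$, either sign will do.

Some $\beta_j$ is negative. Increase $s$ from $0$ until one of the weights $\theta_j+s\beta_j$ first vanishes. The resulting mixture has fewer atoms, the same $D$, and no larger $C$. Repeat until at most $K+1$ atoms remain. ∎

The proof of Theorem 1 is now complete. For the policy class of [1], it has the following consequence.

**Corollary 1.1 (Duality without Common Randomness).** *Let Assumption 1 hold.*

*(i) The identity $\underline C(\mathcal U)=q^\star$ holds if and only if $\underline C(\mathcal U)=\underline C(\mathcal U_{\rm joint})$. In that case, under Assumption 2, every profile optimal in $\mathcal U$ can serve as $\mu^\star$ in Theorem 1(d).*

*(ii) The identity holds if $N=1$. More generally, it holds if*
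$$C(u)=\sum_{n=1}^NC^{(n)}(u^{(n)}),\qquad D(u)=\sum_{n=1}^ND^{(n)}(u^{(n)})\qquad(u\in\mathcal U)$$
*for some functions $C^{(n)}$ with values in $\mathbb R\cup\{\infty\}$ and $D^{(n)}$ with values in $\mathbb R^K$.*

*Proof.* The equivalence in (i) is Theorem 1(c). When the two values agree, a profile optimal in $\mathcal U$ is also optimal in $\mathcal U_{\rm joint}$.

For (ii), let $\mu$ be a mixture and let $\nu$ be the product of its $N$ marginals. Additive costs depend only on the marginals, so $\mu$ and $\nu$ have the same costs. By Lemma 4 in Appendix A, a single profile has these costs too. Hence $\underline C(\mathcal U)=\underline C(\mathcal U_{\rm joint})$. ∎

## IV. Necessity of the Corrections

In both examples, the system enters a cost-free absorbing state after time 1. Only the first action matters, so the examples cover all history-dependent policies and every $\alpha\in(0,1)$.

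### A. The Shared Draw

**Proposition 1.** *Let $N\ge2$, $K\ge1$ and $\varepsilon=(K+1)^{-N}$. There is a finite MA-C-POMDP that satisfies Assumption 1 and the Slater condition of [1], with*
$$\underline C(\mathcal U)=1-\varepsilon\qquad\text{and}\qquad q^\star=K\varepsilon .$$
*The duality gap is $1-(K+1)^{1-N}\ge\frac12$, so parts (c) and (d) of [1, Theorem 1] are false. Moreover, $\underline C(\mathcal U_K)>q^\star$.*

*Proof.* Let the initial state be fixed and all observation spaces be singletons. Each agent has actions $\{0,1,\dots,K\}$. Let $e_k=(k,\dots,k)$ be the joint action in which everyone plays $k$. At the initial state, set
$$c(a)=\mathbb I\{a\ne e_0\},\qquad d_k(a)=-\mathbb I\{a=e_k\},\qquad\breve D_k=-\varepsilon\qquad(k\in[K]).$$
With $\rho_k=\mathbb P(A_1=e_k)$, the problem is to minimize $1-\rho_0$ subject to $\rho_k\ge\varepsilon$ for $k\in[K]$. Independent uniform play on $[K]$ gives $\rho_k=K^{-N}>\varepsilon$, so Slater's condition holds.

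*The value over $\mathcal U$.* Let $p_n$ be the law of the first action of agent $n$. Then $\rho_k=\prod_np_n(k)$, and the arithmetic–geometric mean inequality gives
$$\sum_{k=0}^K\rho_k^{1/N}\le\sum_{k=0}^K\frac1N\sum_{n=1}^Np_n(k)=1.$$
Feasibility means $\rho_k^{1/N}\ge1/(K+1)$ for $k\in[K]$, which forces $\rho_0\le\varepsilon$. Uniform play on $\{0,\dots,K\}$ is feasible and attains this bound. Hence $\underline C(\mathcal U)=1-\varepsilon$.

*The dual value.* Consider the mixture that plays each of $e_1,\dots,e_K$ with probability $\varepsilon$, and $e_0$ otherwise. Its Lagrangian equals $K\varepsilon$ for every $\lambda$, so $q^\star\le K\varepsilon$ by (1). Conversely, every mixture satisfies
$$L(\mu,\mathbf 1)=K\varepsilon+\Big(1-\sum_{k=0}^K\rho_k\Big)\ge K\varepsilon.\tag{6}$$
Thus $q^\star=K\varepsilon$. The saddle point claimed in [1] would give $\underline C(\mathcal U)\le q(\lambda^\star)\le q^\star$, so it does not exist.

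*The number of atoms.* Let $\mu$ be feasible with cost $K\varepsilon$. Then $L(\mu,\mathbf 1)\le K\varepsilon$, so by (6) the agents' first actions agree almost surely. The same is then true under each atom of $\mu$. Under an atom these actions are independent, and independent variables that agree almost surely are constant. Each atom therefore produces a single $e_k$.

All $K+1$ of these joint actions occur, since $\rho_0=1-K\varepsilon>0$ and $\rho_k\ge\varepsilon$ for $k\in[K]$. So $\mu$ has at least $K+1$ atoms. The finite value $\underline C(\mathcal U_K)$ is attained by Theorem 1(c), and hence it exceeds $q^\star$. ∎

**Remark 1.** The case $N=2$, $K=1$ has primal value $3/4$ and dual value $1/4$, and it locates the error in [1]. There, a minimax theorem is applied on the set of *product* measures on $\mathcal U$. That set is not convex: the average of "both play 0" and "both play 1" is not a product measure. If one instead averages each agent's factor separately, the set is convex but the Lagrangian is not. By (6), $L(\cdot,1)$ equals $1/4$ at these two profiles and $3/4$ at their factorwise midpoint.

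**Remark 2.** More common randomness gives nothing further. By (5), $C$ and $D$ are Borel functions on $\mathcal U$ with its product topology. Every Borel probability measure $\mu$ on $\mathcal U$ satisfies $\int L(u,\lambda)\,\mu(du)\ge q(\lambda)$. So Theorem 1 also holds over all such measures, the class considered in [3], with the same value, the same $(K+1)$-atom optimizer and the same multiplier.

### B. Finite Cost in Slater's Condition

**Proposition 2.** *There is an instance with $N=K=1$ that satisfies Assumption 1 and the Slater condition of [1], in which $\underline C(\mathcal U)=\underline C(\mathcal U_{\rm joint})=1$ but $q(\lambda)<1$ for every $\lambda\ge0$. Hence neither class admits a saddle point.*

*Proof.* The initial state is $(i,j)\in\mathbb N^2$ with probability $2^{-i-j}$, and the agent observes only $i$. Let $\breve D=0$. There are three actions, with costs
$$(c,d)=\begin{cases}(1,\ 0)&\text{for action }0,\\(0,\ 1/i)&\text{for action }1,\\(2^j,\ -1)&\text{for action }2.\end{cases}$$
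Always playing 2 gives $D=-1$, so the Slater condition of [1] holds.

The action is independent of $j$, and $\sum_j2^{-j}2^j=\infty$. So any policy or mixture that plays 2 with positive probability has infinite cost. One that avoids 2 is feasible exactly when it plays 0 almost surely. Both optimal values are therefore $1$.

On the other hand, choosing the better of actions 0 and 1 for each $i$ gives
$$q(\lambda)=\sum_{i\ge1}2^{-i}\min\{1,\lambda/i\}<1.$$
A saddle point would require $q(\lambda^\star)=1$. ∎

## V. Conclusion

Parts (a) and (b) of [1, Theorem 1] hold under the convention of Section II, and an optimal profile exists. The strong duality and saddle-point assertions fail as stated. The dual problem of [1] computes the optimal value of a team that shares one draw with $K+1$ outcomes, and fewer outcomes may not suffice. For that team, strong duality, an optimal mixture and, under Assumption 2, a multiplier all follow from inequality (3).

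## Appendix A. Intermediary Result for Corollary 1.1

The next lemma is the finitely supported case of Kuhn's equivalence [12]; see also [1, Lemma 6]. Theorem 1 does not use it.

**Lemma 4 (Independent Mixtures).** *Let Assumption 1 hold, and let $\nu=\nu^{(1)}\times\dots\times\nu^{(N)}$, where $\nu^{(n)}$ is a finitely supported distribution on the policies of agent $n$. Then some $v\in\mathcal U$ has $C(v)=C(\nu)$ and $D(v)=D(\nu)$.*

*Proof.* Fix an agent and omit its superscript. Write its distribution as $\sum_j\theta_j\delta_{u_j}$. A history $h_t$ determines the agent's earlier histories and actions, so we may define
$$x(h_t)=\sum_j\theta_j\prod_{\tau<t}u_j(a_\tau\mid h_\tau),\qquad x(h_t,a_t)=\sum_j\theta_j\prod_{\tau\le t}u_j(a_\tau\mid h_\tau).$$
These satisfy $x(h_1)=1$, $\sum_ax(h_t,a)=x(h_t)$ and $x(h_{t+1})=x(h_t,a_t)$.

Set $v(a\mid h)=x(h,a)/x(h)$ when $x(h)>0$, and let $v(\cdot\mid h)$ be uniform otherwise. In both cases $x(h,a)=x(h)\,v(a\mid h)$. Induction on $t$ gives
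$$x(h_t,a_t)=\prod_{\tau\le t}v(a_\tau\mid h_\tau).$$
Multiplying over the agents yields $\pi_\nu=\pi_v$. Now apply (5) to $c-\underline c$ and to each $d_k-\underline d_k$. ∎

## Appendix B. Helpful Facts

1. **Ionescu-Tulcea theorem.** An initial law and a sequence of probability kernels on measurable spaces determine a unique law on trajectories whose finite-dimensional distributions are the corresponding iterated integrals. This defines $\mathbb E^u$.
2. **Diagonal subsequences.** For countably many sequences in $[0,1]$, there is one subsequence of indices along which all of them converge.
3. **Non-negative series.** A countable sum of non-negative random variables may be interchanged with expectation. For $b_i(z)\in[0,\infty]$, with $z$ in a countable set, Fatou's lemma states that $\sum_z\liminf_ib_i(z)\le\liminf_i\sum_zb_i(z)$.
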